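# Learning Monotone Decision Trees and Forests to High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn monotone decision trees from uniformly random examples when the error $\epsilon$ must be small. For trees with $s$ leaves and $\epsilon=1/s$, the best previous running time was $\mathrm{poly}(n)\,s^{O(\log s)}$. We give an algorithm with running time $\tilde O(n)\,\mathrm{poly}(1/\epsilon)\,s^{O(\log\log s)}$ for every $\epsilon$. It also learns monotone majority votes of $M\le s$ trees, with the last factor replaced by $(M\log s)^{O(\log s)}$. By bounding the dissimilarity dimension of these classes, we show that this exponent has the optimal order among statistical-query algorithms whenever $M\ge(\log s)^{\Omega(1)}$. The same algorithm learns monotone DNF formulas with $2^{O(\sqrt{\log n})}$ terms in time polynomial in both $n$ and $1/\epsilon$.

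## 1 Introduction

We study the problem of learning a monotone function of $n$ bits that has a decision tree with $s$ leaves, given only uniformly random labeled examples. O'Donnell and Servedio [14] showed that polynomial time suffices for any constant error $\epsilon$. Their running time is $\mathrm{poly}(n)\,s^{O(1/\epsilon^2)}$. Blanc, Lange, Qiao and Tan [1] later obtained $\mathrm{poly}(n)\,(s/\epsilon)^{O(\log((\log s)/\epsilon))}$.

In both bounds the exponent of $s$ grows as $\epsilon$ shrinks. At $\epsilon=1/s$, neither improves on finding the relevant variables and then running the $s^{O(\log s)}$ algorithm for arbitrary trees [4]. To our knowledge, it has remained open whether monotonicity gives any further help at high accuracy. We show that it reduces the exponent from $\log s$ to $\log\log s$, at a cost that is only polynomial in $1/\epsilon$.

Our starting point is the *dissimilarity dimension* of Brukhim, Dudík, Pacchiano and Schapire [3]. It identifies the obstacle to statistical-query (SQ) learning as a large family of hypotheses that are all about equally far apart, up to a tolerance proportional to the gap between them. We use this idea in two ways.

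First, it suggests working at constant *relative* accuracy. In an equidistant family, a learner that gets a constant factor closer to the target than the other members has already identified it, however small the distances are. We therefore compare the influence of a variable with the error that remains, rather than with $\epsilon$. Only polylogarithmically many variables are influential in this sense.

Second, it gives a lower bound. Monotone functions are weakly learnable, so a hard family cannot be uncorrelated. We construct a large family of monotone votes whose correlations cluster around a common nonzero value.

Our contributions are the following:

- **Almost polynomial time at every accuracy.** Monotone trees are learnable in time $\tilde O(n)\,\mathrm{poly}(1/\epsilon)\,s^{O(\log\log s)}$ from $\mathrm{poly}(s/\epsilon)\log n$ examples. Monotone trees of depth $O(\log n)$ can be identified exactly in time $n^{O(\log\log n)}$.
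- **Tight bounds for forests.** For monotone votes of $M$ trees, with $(\log s)^{\Omega(1)}\le M\le s$, we determine the SQ complexity at error $1/(10s)$. It is $M^{\Theta(\log s)}$, apart from a factor linear in $n$.
- **Monotone DNF.** Formulas with $s$ terms are learnable in time $\tilde O(n)\,\mathrm{poly}(1/\epsilon)\,s^{O(\log s)}$.

We do not obtain time $\mathrm{poly}(n,s,1/\epsilon)$ for a single tree. Our lower bound shows that an SQ method achieving this could not extend to votes of any unbounded number of trees.

**Related work.** Without monotonicity, the $n^{O(\log s)}$ bound of Ehrenfeucht and Haussler [4] is optimal for SQ algorithms [2]. The closest work to ours is that of Blanc et al. [1]. Building on [13], they prune variables of low influence from a tree and search over trees that query only influential variables. We adapt both steps. The new ingredients are relative thresholds on a reweighted target, a way to measure its influences although it is not monotone, and a rule that makes the number of branching choices independent of $\epsilon$. Their algorithm is proper, whereas ours outputs a vote of trees. For constant $\epsilon$, the bound of [14] remains better than ours.

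The reweighting is Freund's boost-by-majority [9], which Jackson [10] used under the uniform distribution with membership queries. For monotone DNF, the previous bounds are due to Servedio [15] and Feldman [5]. Foroughmand-Araabi and Goliaei [8] recently ruled out polynomial SQ complexity for that class.

Families with nearly equal correlations were introduced to SQ learning by Szörényi [16], whose dimension is generalized in [3]; see also [6]. Our lower bound adapts the device of hiding a parity on a slice of the cube from Feldman, Lee and Servedio [7].

## 2 Setting

Let $\mathcal X=\{\pm1\}^n$ carry the uniform distribution, and write $\langle h,h'\rangle=\mathbb E[hh']$. Logarithms are base 2 unless marked. We assume $n\ge2$, $s\ge4$ and $\epsilon,\delta\in(0,1/2)$. Trees have leaf labels $\pm1$ and never repeat a variable on a path. The number of leaves of $\mathcal T$ is $|\mathcal T|$.

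Let $\mathcal H_{M,s}$ be the class of monotone functions
$$f=\operatorname{sign}(\mathcal T_1+\dots+\mathcal T_{M'}),\qquad M'\le M\text{ odd},\quad|\mathcal T_j|\le s.$$
The individual trees need not be monotone. The learner knows $M$ and $s$ and must output $h$ with $\Pr[h\ne f]\le\epsilon$. It has access either to random examples $(x,f(x))$ or to statistical queries [11]. A query is a function $\phi:\mathcal X\times\{\pm1\}\to[-1,1]$, and its answer is any number within a tolerance $\tau$ of $\mathbb E[\phi(x,f(x))]$.

**Example 1 (Trees).** The class $\mathcal H_{1,s}$ consists of the monotone functions that have a tree with at most $s$ leaves.

**Example 2 (Monotone DNF).** A disjunction of $s$ terms is the majority vote of those terms and $s-1$ copies of the constant $+1$.

**Example 3 (Breaking ties by a parity).** Let $\chi_U=\prod_{i\in U}x_i$ with $|U|\le\log s$, and let $N$ be even with $U\subseteq[N]$. Then $\operatorname{sign}(x_1+\dots+x_N+\chi_U)$ is monotone and belongs to $\mathcal H_{N+1,s}$.

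We use the dimension of [3], specialized to correlations and optimality level 1.

**Definition 1 (Dissimilarity dimension [3]).** The quantity $\mathtt d(\mathcal H,\epsilon)$ is the largest $d$ such that some $h_1,\dots,h_d\in\mathcal H$ and some $c\le1-\epsilon$ satisfy
$$|\langle h_i,h_j\rangle-c|\le\epsilon/\sqrt d\qquad\text{for all }i<j.$$
We also write $\overline{\mathtt d}(\mathcal H,\epsilon)=\max_{\epsilon'\ge\epsilon}\mathtt d(\mathcal H,\epsilon')$.

## 3 Algorithms and upper bounds

We first give a search procedure that fits a reweighted target to a fixed relative accuracy. It needs two properties, *tree advantage* and *bounded relative influence*. We then show that both persist throughout boosting.

A *weighting* is a known function $w:\mathcal X\times\{\pm1\}\to[\eta,1]$, where $\eta>0$. Put
$$W(x)=w(x,f(x)),\qquad r(x)=f(x)W(x).$$
The *depth* of a subcube $C$ is the number of variables it fixes. For a free variable $i$, let $C_{i,b}=\{x\in C:x_i=b\}$, and let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Define
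$$m(C)=\mathbb E[\mathbf 1_CW],\qquad a(C)=\mathbb E[\mathbf 1_Cr],\qquad J_i(C)=\mathbb E\big[\mathbf 1_C(x)\,|r(x)-r(x^{\oplus i})|\big].$$

**Definition 2 (Tree advantage).** For $\gamma\in(0,1]$, a weighting has $(S,\gamma)$-advantage if some tree with at most $S$ leaves satisfies $\mathbb E[r\mathcal T]\ge\gamma\,m(\mathcal X)$.

**Definition 3 (Relative influence).** A weighting has relative influence at most $k$ if $\sum_{i\text{ free}}J_i(C)\le k\,m(C)$ for every subcube $C$.

The quantities $m(C)$ and $a(C)$ are statistical queries. The influence $J_i(C)$ involves the labels of two adjacent points, and $r$ is generally not monotone. However, an edge of a monotone function has only three possible label patterns, and this is enough.

**Lemma 4 (Influences are statistical queries).** *If $f$ is monotone, then $J_i(C)=\mathbb E[\phi(x,f(x))]$ for an explicit function $\phi$ with values in $[-2,2]$ that depends only on $w$, $C$ and $i$.*

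**Lemma 5 (Small relative influence).** *Suppose that $r$ is a function of the outputs of $M$ trees, each having at most $s$ leaves or computing a conjunction, and of further trees whose depths sum to at most $k_0$. Then the relative influence is at most $2k_0+2M(\lceil\log(s/\eta)\rceil+1)$.*

The search uses the parameters
$$G=\Big\lceil\log_{6/5}\frac{16\sqrt S}{\gamma}\Big\rceil,\qquad F=\Big\lceil\log_{1.01}\frac{16}{\gamma\sqrt\eta}\Big\rceil,\qquad L=G+F,$$
$$\theta=\frac{\gamma}{16G},\qquad\Delta=\theta\eta\,2^{-L-1}.$$
It requests estimates $\hat m,\hat a,\hat J_i$ with additive error at most $\Delta$, reusing any estimate it has already obtained. A free variable $i$ is

- *skewed* at $C$ if $\min_b\hat m(C_{i,b})\le\hat m(C)/4$;
- *influential* at $C$ if $\hat J_i(C)\ge2\theta\,\hat m(C)$.

The *score* of a tree on $C$ is the sum of $|\hat a(C')|$ over its leaf subcubes $C'\subseteq C$.

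> **Algorithm 1: Relative search**
>
> **Input:** weighting $w$ and parameters $S,\gamma,\eta$. **Output:** $\mathrm{Search}(\mathcal X,G)$.
>
> $\mathrm{Search}(C,g)$:
> 1. Start a list with the one-leaf tree labeled $\operatorname{sign}\hat a(C)$. If $g=0$ or $C$ has depth $L$, return it.
> 2. If some variable is skewed at $C$, let $I$ contain only the smallest such variable, and set $g'=g$. Otherwise let $I$ be the set of influential variables, and set $g'=g-1$.
> 3. For each $i\in I$, add to the list the tree with root $x_i$ and subtrees $\mathrm{Search}(C_{i,\pm1},g')$.
> 4. Return a tree of largest score in the list.

A split on a skewed variable is *forced*, since no alternatives to it are explored. Every other split is a *guess*. A path contains at most $G$ guesses, and $G$ does not depend on $\eta$.

**Lemma 6 (Few guesses suffice).** *Suppose that the weighting has $(S,\gamma)$-advantage and relative influence at most $k$, where $k\ge1$. Then Algorithm 1 makes at most $2^{L+1}(k/\theta)^G$ calls to Search. It returns a tree $h$ of depth at most $L$ with*
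$$\mathbb E[rh]\ge\tfrac\gamma2\,m(\mathcal X).$$

This lemma drives all of our upper bounds. Its proof, in Appendix A.3, follows the search and the tree of Definition 2 together. Forced splits tend to raise the average weight, which lies in $[\eta,1]$, so they are few. When no variable is skewed, the root of the tree is balanced. If the root is influential, the search can guess it. Otherwise we replace the tree by one of its two subtrees and lose little correlation. In both cases the tree tends to shrink by a constant factor.

Lemma 5 charges for every earlier hypothesis, so the booster must use few rounds. Set
$$\gamma=\frac1{2M},\qquad\beta=\frac\gamma2,\qquad T=\Big\lceil\frac2{\beta^2}\ln\frac2\epsilon\Big\rceil,\qquad\eta=\frac\epsilon{2T}.$$
Let $\xi_1,\dots,\xi_T$ be independent signs with mean $\beta$. Following [9], define
$$\Phi_t(z)=\Pr[z+\xi_{t+1}+\dots+\xi_T\le0],\qquad u_t(z)=\frac{\Phi_t(z-1)-\Phi_t(z+1)}2\in[0,\tfrac12].$$

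> **Algorithm 2: Boosted relative search**
>
> 1. For $t=1,\dots,T$, let $h_t$ be the output of Algorithm 1 with parameters $S,\gamma,\eta$ and weighting $w_t(x,y)=\eta+u_t\big(y\sum_{j<t}h_j(x)\big)$.
> 2. Output $\operatorname{sign}(h_1+\dots+h_T)$.

**Theorem 7 (Monotone forests).** *With $S=s$, Algorithm 2 learns $\mathcal H_{M,s}$ to error $\epsilon$ using at most $nQ$ statistical queries of tolerance $(\epsilon/(sM))^{O(1)}$, where*
$$Q=\mathrm{poly}(1/\epsilon)\cdot(M\log s)^{O(\log(sM))}.$$
*From $\mathrm{poly}(sM/\epsilon)\log(n/\delta)$ uniform random examples, it succeeds with probability at least $1-\delta$ in time $nQ\cdot\mathrm{polylog}(n/\delta)$. All implied constants are absolute.*

The proofs for this section are in Appendix A.

## 4 Statistical queries

We now show that the dependence on $M$ and $s$ is essentially optimal. The first step is a version of the usual SQ lower bound [2, 6, 16], stated for Definition 1.

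**Proposition 8.** *Let $d=\overline{\mathtt d}(\mathcal H,\epsilon)\ge4$. Suppose that a possibly randomized algorithm makes $q$ queries of tolerance $\tau$ and, for every target in $\mathcal H$, has error below $\epsilon/8$ with probability at least $2/3$. Then $q/\tau^2\ge\sqrt d/15$.*

**Theorem 9 (Dimension of monotone forests).** *For all $M,s,\epsilon$,*
$$\overline{\mathtt d}(\mathcal H_{M,s},\epsilon)\le n^2\,\mathrm{poly}(1/\epsilon)\,(M\log s)^{O(\log(sM))}.$$
*There is also an absolute constant $M_0$ such that, for $M_0\le M\le s\le n$,*
$$\overline{\mathtt d}(\mathcal H_{M,s},1/s)\ge M^{(\log s)/7}.$$

The lower bound starts from functions like those in Example 3. Few pairs of them have an atypical correlation, so a Turán-type argument extracts a large dissimilar family. Both proofs are in Appendix B. Together with Theorem 7, they give the following.

**Corollary 10 (SQ complexity).** *For $M_0\le M\le s\le n$, learning $\mathcal H_{M,s}$ to error $1/(10s)$ requires $q/\tau^2\ge M^{(\log s)/14}/15$. For any fixed $c>0$, with $n=s$ and $(\log s)^c\le M\le s$, the least achievable value of $q/\tau^2$ is $M^{\Theta(\log s)}$.*

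In particular, the complexity for votes of $\log s$ trees is $s^{\Theta(\log\log s)}$.

The upper bound on the dimension also applies to much weaker feedback. Suppose that a learner proposes $h_t\in\mathcal H$ and is told only $\langle h_t,f\rangle$. Call it *consistent* if $\langle h_i,h_t\rangle=\langle h_i,f\rangle$ for all $i<t$. By the deterministic case of [3, Lemma 5], a consistent learner makes at most $2\,\overline{\mathtt d}(\mathcal H,\epsilon)^{1.5}\ln(4/\epsilon)$ proposals with $\langle h_t,f\rangle<1-\epsilon$.

**Corollary 11 (Accuracy feedback).** *Every consistent learner for $\mathcal H_{1,s}$ proposes at most $n^3\,\mathrm{poly}(1/\epsilon)\,s^{O(\log\log s)}$ trees with error above $\epsilon$.*

This bounds the number of proposals, not the time needed to find them.

## 5 Trees and DNF formulas

We next specialize to the two most studied classes. The algorithms here use uniform random examples and succeed with probability at least $2/3$. The proofs are in Appendix C.

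**Corollary 12 (Monotone trees).** *Monotone trees with $s$ leaves are learnable in time $\tilde O(n)\,\mathrm{poly}(1/\epsilon)\,s^{O(\log\log s)}$. For a monotone tree of depth $D\ge2$, the exact Fourier expansion can be recovered in time $\mathrm{poly}(n)\,D^{O(D)}$.*

The first bound is $\mathrm{poly}(n,1/\epsilon)$ for all $s\le n^{O(1/\log\log n)}$. For exact identification, the bounds of [1, 4] give $\mathrm{poly}(n)\,2^{O(D^2)}$.

**Theorem 13 (Monotone DNF).** *Monotone DNF formulas with $s$ terms are learnable in time $\tilde O(n)\,\mathrm{poly}(1/\epsilon)\,s^{O(\log s)}$.*

Feldman's bound [5] is $\mathrm{poly}(n)\,(s\log(s/\epsilon))^{O(\log(s/\epsilon))}$. At $s=2^{\sqrt{\log n}}$ and $\epsilon=1/n$ it is $n^{O(\sqrt{\log n})}$, while Theorem 13 gives $\mathrm{poly}(n)$. Servedio's polynomial-time result for $2^{O(\sqrt{\log n})}$ terms and constant error [15] therefore extends to inverse-polynomial error.

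## 6 Conclusion

Measuring influence relative to the remaining error removes $\epsilon$ from the exponent for monotone trees, forests and DNF formulas. For votes of between $(\log s)^{\Omega(1)}$ and $s$ trees, the resulting exponent has the same order as that of the dissimilarity dimension.

For fewer trees, a gap remains between $M^{\Omega(\log s)}$ and $(M\log s)^{O(\log s)}$. Is a single monotone tree learnable in time $\mathrm{poly}(n,s,1/\epsilon)$? A first step would be to decide whether $\overline{\mathtt d}(\mathcal H_{1,s},\epsilon)$ is polynomial.

## A Missing proofs of Section 3

### A.1 Proof of Lemma 4

Let $x^-$ and $x^+$ be $x$ with coordinate $i$ set to $-1$ and $+1$. Define
$$e_{yy'}(x)=|y\,w(x^-,y)-y'\,w(x^+,y')|.$$
These functions are known and do not depend on $x_i$. They satisfy $e_{--},e_{++}\in[0,1]$ and $e_{-+}\in[0,2]$.

By monotonicity, $(f(x^-),f(x^+))$ is one of $(-,-)$, $(-,+)$ and $(+,+)$. Checking the three cases gives
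$$|r(x^-)-r(x^+)|=e_{-+}+(e_{--}-e_{-+})\,\mathbf 1[f(x^+)=-1]+(e_{++}-e_{-+})\,\mathbf 1[f(x^-)=1].$$
Now set
$$\phi(x,y)=\mathbf 1_C(x)\Big(e_{-+}(x)+2\cdot\mathbf 1[y\ne x_i]\,\big(e_{yy}(x)-e_{-+}(x)\big)\Big).$$
Averaging $\phi(x,f(x))$ over $x_i$ gives $\mathbf 1_C(x)\,|r(x^-)-r(x^+)|$, so its expectation is $J_i(C)$. On $C$, the value of $\phi$ is either $e_{-+}$ or $2e_{yy}-e_{-+}$, and both lie in $[-2,2]$. ∎

### A.2 Proof of Lemma 5

Fix $C$, and let $\sigma(x)$ count the free variables $i$ with $r(x)\ne r(x^{\oplus i})$. We have $|r(x)-r(x^{\oplus i})|\le W(x)+W(x^{\oplus i})$, and flipping a free variable preserves $C$. Hence
$$\sum_{i\text{ free}}J_i(C)\le2\,\mathbb E[\mathbf 1_CW\sigma].$$

Restrict all the trees to $C$. A variable counted by $\sigma(x)$ lies on the path of $x$ in at least one restricted tree. Thus $\sigma(x)$ is at most the sum of these path lengths. The further trees contribute at most $k_0$ to this sum.

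Let $\lambda(x)$ be the path length in one of the $M$ restricted trees. A leaf of depth at least $j$ has conditional probability at most $2^{-j}$, so
$$\Pr[\lambda\ge j\mid C]\le s2^{-j}.$$
The same bound holds for a conjunction evaluated until its first false literal, where the probability is at most $2^{1-j}$.

With $j_0=\lceil\log(s/\eta)\rceil$, it follows that $\mathbb E[(\lambda-j_0)_+\mid C]\le s2^{-j_0}\le\eta$. Since $\eta\le W\le1$,
$$\mathbb E[\mathbf 1_CW\lambda]\le j_0\,m(C)+\eta\Pr[C]\le(j_0+1)\,m(C).$$
Summing over the trees proves the lemma. ∎

### A.3 Proof of Lemma 6

**Estimation errors.** Every subcube of depth at most $L$ has $m(C)\ge\eta2^{-L}$, so $\Delta\le\frac\theta2m(C)$. Also $G\ge16$, and therefore $\theta\le1/256$. For a free variable $i$, write $p_b=m(C_{i,b})/m(C)$. Substituting the error bound into the two tests gives the following.

- If $i$ is skewed, then $\min_bp_b\le1/3$. Otherwise $\min_bp_b\ge1/5$.
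- If $i$ is influential, then $J_i(C)\ge\theta\,m(C)$. Otherwise $J_i(C)\le4\theta\,m(C)$.

**Number of calls.** At most $K=k/\theta$ variables are influential at any subcube. A call either has two children with the same $g$, or has at most $2K$ children with parameter $g-1$. By induction, a call at depth $j$ with parameter $g$ generates at most $(2^{L-j+1}-1)K^g$ calls, including itself. This proves the first claim.

**A random process.** Fix the estimates obtained during the run. For the analysis, consider a process on pairs $(C,\mathcal T)$, where $\mathcal T$ queries only variables that are free in $C$. It starts at $C=\mathcal X$ with the tree of Definition 2. Each step applies the first available rule.

1. *Force.* If some variable is skewed at $C$, let $i$ be the smallest one. Move to $(C_{i,b},\mathcal T|_{x_i=b})$ with probability $p_b$.
2. *Guess.* If the root variable $i$ of $\mathcal T$ is influential at $C$, move to $(C_{i,b},\mathcal T_b)$ with probability $p_b$. Here $\mathcal T_{\pm1}$ are the two subtrees of the root.
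3. *Skip.* Move to $(C,\mathcal T_b)$ for a uniformly random sign $b$.

Let $N_{\rm f},N_{\rm g},N_{\rm s}$ count the steps of each type. The process stops as soon as $\mathcal T$ is a leaf, $N_{\rm f}=F$ or $N_{\rm g}=G$. Call the last two events an *early stop*.

Before stopping, $C$ has depth $N_{\rm f}+N_{\rm g}<L$. By induction, the algorithm calls $\mathrm{Search}(C,G-N_{\rm g})$ at every state the process can reach. The number of steps is bounded, so optional stopping applies below.

**Guesses and skips are few.** In a guess or a skip, both branch probabilities lie in $[1/5,4/5]$, so their squares sum to at most $17/25$. By Cauchy–Schwarz, the expected new value of $\sqrt{|\mathcal T|}$ is at most
$$\frac{\sqrt{17}}5\sqrt{|\mathcal T_{-1}|+|\mathcal T_{+1}|}\le\frac56\sqrt{|\mathcal T|}.$$
A forced step does not increase $|\mathcal T|$. Thus $(6/5)^{N_{\rm g}+N_{\rm s}}\sqrt{|\mathcal T|}$ is a supermartingale, and at the stopping time $\mathbb E[(6/5)^{N_{\rm g}+N_{\rm s}}]\le\sqrt S$. The inequalities of Markov and Jensen give
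$$\Pr[N_{\rm g}=G]\le\gamma/16,\qquad\mathbb E[N_{\rm s}]\le G.\tag{1}$$

**Forced steps are few.** Let $\bar W(C)=m(C)/\Pr[C]\in[\eta,1]$. Since $\bar W(C_{i,b})=2p_b\bar W(C)$, a split multiplies $\bar W^{-1/2}$ in expectation by $\sum_b\sqrt{p_b/2}$. This factor is always at most 1. In a forced step it is at most
$$\sqrt{1/6}+\sqrt{1/3}<1/1.01.$$
A skip leaves $C$ unchanged. Thus $1.01^{N_{\rm f}}\,\bar W(C)^{-1/2}$ is a supermartingale. It follows that $\mathbb E[1.01^{N_{\rm f}}]\le\eta^{-1/2}$ and
$$\Pr[N_{\rm f}=F]\le\gamma/16.\tag{2}$$

**Little correlation is lost.** Let
$$\Gamma(C,\mathcal T)=\frac{\mathbb E[\mathbf 1_Cr\mathcal T]}{m(C)}\in[-1,1].$$
Initially $\Gamma\ge\gamma$. Forced steps and guesses preserve its expectation, by the choice of $p_b$.

Consider a skip with root variable $i$. We have $\mathcal T_{-1}(x)+\mathcal T_{+1}(x)=\mathcal T(x)+\mathcal T(x^{\oplus i})$, and flipping $i$ preserves $C$. The expected new value of $\Gamma$ is therefore
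$$\frac1{m(C)}\,\mathbb E\Big[\mathbf 1_C(x)\,\mathcal T(x)\,\frac{r(x)+r(x^{\oplus i})}2\Big]\ge\Gamma-\frac{J_i(C)}{2m(C)}\ge\Gamma-2\theta.$$
By (1), the expectation of $\Gamma$ at the stopping time is at least $\gamma-2\theta G=7\gamma/8$.

When $\mathcal T$ is a leaf, $\Gamma\le|a(C)|/m(C)$. By (1) and (2), an early stop has probability at most $\gamma/8$. The final subcube therefore satisfies
$$\mathbb E\Big[\frac{|a(C)|}{m(C)}\Big]\ge\frac{3\gamma}4.\tag{3}$$

**The search does at least as well.** Let $V(C,g)$ be the score of $\mathrm{Search}(C,g)$ divided by $m(C)$. Every split made by the process is considered in step 3 of the algorithm, so
$$V(C,g)\ge\sum_bp_b\,V(C_{i,b},g').$$
Hence $V(C,G-N_{\rm g})$ is a supermartingale. The one-leaf tree is always in the list, so $V(C,g)\ge|a(C)|/m(C)-\theta/2$. By (3), $V(\mathcal X,G)\ge3\gamma/4-\theta/2$.

Finally, each leaf $C'$ of the returned tree $h$ contributes at least $|\hat a(C')|-\frac\theta2m(C')$ to $\mathbb E[rh]$. The leaves partition $\mathcal X$, so
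$$\mathbb E[rh]\ge\Big(\frac{3\gamma}4-\theta\Big)m(\mathcal X)\ge\frac\gamma2\,m(\mathcal X).\qquad∎$$

### A.4 Proof of Theorem 7

**The two properties hold.** Each $w_t$ takes values in $[\eta,1]$. The target is a vote of an odd number of trees, so $f\sum_j\mathcal T_j\ge1$ everywhere. Multiplying by $W$ and taking expectations shows that some $j$ satisfies
$$\mathbb E[r\mathcal T_j]\ge m(\mathcal X)/M.\tag{4}$$
Thus every weighting has $(s,\gamma)$-advantage.

In round $t$, the function $r$ is determined by the trees of $f$ and by $h_1,\dots,h_{t-1}$. Lemma 5 bounds its relative influence by
$$k=2TL+2M(\lceil\log(s/\eta)\rceil+1).$$
By Lemma 4, queries of tolerance $\Delta/2$ supply all the estimates.

**Error.** Let $z_t=f\cdot(h_1+\dots+h_t)$, with $z_0=0$. Lemma 6 gives
$$\mathbb E\big[(\eta+u_t(z_{t-1}))(fh_t-\beta)\big]\ge0,$$
and hence $\mathbb E[u_t(z_{t-1})(\beta-fh_t)]\le\eta$.

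By definition, $\Phi_{t-1}(z)=\frac{1+\beta}2\Phi_t(z+1)+\frac{1-\beta}2\Phi_t(z-1)$. For either sign $b$, this yields
$$\Phi_t(z+b)=\Phi_{t-1}(z)+u_t(z)(\beta-b).$$
Therefore $\mathbb E[\Phi_t(z_t)]\le\mathbb E[\Phi_{t-1}(z_{t-1})]+\eta$. By Hoeffding's inequality, the error of the output is at most
$$\Pr[z_T\le0]=\mathbb E[\Phi_T(z_T)]\le e^{-\beta^2T/2}+T\eta\le\epsilon.$$

**Number of queries.** Put $\ell=\log(sM)$ and $\Lambda=\log(sM/\epsilon)$. Then
$$T=O(M^2\Lambda),\qquad G=O(\ell),\qquad L=O(\Lambda),\qquad k/\theta=O(M^3\Lambda^3),\qquad1/\Delta=2^{O(\Lambda)}.$$
Each call requests $O(n)$ estimates. By Lemma 6, the total is at most
$$n\,2^{O(\Lambda)}(M\Lambda)^{O(G)}.\tag{5}$$
Since $(\Lambda/\ell)^\ell\le e^\Lambda$, this is at most $n\,2^{O(\Lambda)}(M\ell)^{O(\ell)}$. We also have $2\le\ell\le M\log s$ and $2^\Lambda=2^\ell/\epsilon$, which gives the bound $nQ$.

**Random examples.** Draw a fresh sample in each round, after $w_t$ is fixed. There are at most $(2n+1)^L$ subcubes of depth at most $L$, and at most $n+2$ quantities to estimate for each. By Hoeffding's inequality and a union bound,
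$$O\big(\Delta^{-2}(L\log n+\log(T/\delta))\big)$$
examples make all the empirical estimates $\Delta$-accurate with probability at least $1-\delta/T$. Summing over the rounds gives the sample bound.

The values $u_t(z)$ can be tabulated in time $\mathrm{poly}(T)$, and a query can be evaluated on one example in time $\mathrm{poly}(T,L,\log n)$. This gives the time bound when the estimates are accurate. The algorithm halts if that bound is exceeded. ∎

## B Missing proofs of Section 4

### B.1 Proof of Proposition 8

Let $h_1,\dots,h_d$ and $c$ satisfy Definition 1 at a scale $\epsilon'\ge\epsilon$. Since $d\ge4$, for $i\ne j$ we have
$$-1\le\langle h_i,h_j\rangle\le1-\epsilon'/2.$$
It follows that $\epsilon'\le4$ and $1-c\le4$. It also follows that any two members disagree with probability at least $\epsilon/4$. A fixed hypothesis therefore has error below $\epsilon/8$ for at most one member.

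The Gram matrix of the family is $(1-c)I+c\mathbf 1\mathbf 1^\top+E$, where $|E_{ij}|\le4/\sqrt d$. Let $\psi=\frac1d\sum_jh_j$. Centering removes the term $c\mathbf 1\mathbf 1^\top$, so the Gram matrix of the functions $h_j-\psi$ has operator norm at most $4+4\sqrt d\le6\sqrt d$. Consequently, whenever $|\phi_1|\le1$,
$$\sum_j\langle\phi_1,h_j-\psi\rangle^2\le6\sqrt d.$$

Write each query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Let the oracle give the default answer $\mathbb E[\phi_0]+\langle\phi_1,\psi\rangle$ whenever it is valid. For a fixed query, it is invalid for at most $6\sqrt d/\tau^2$ members.

Fix the algorithm's random bits and consider the run in which every answer is the default. This is the actual run for all but $6q\sqrt d/\tau^2$ members, and its output succeeds for at most one member. Averaging over the random bits and a uniformly random member gives
$$\frac23\le\frac{6q}{\tau^2\sqrt d}+\frac1d.$$
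Since $d\ge4$, we obtain $q/\tau^2\ge\sqrt d/15$. ∎

### B.2 Proof of Theorem 9

For the upper bound, apply Proposition 8 to the algorithm of Theorem 7 with error $\epsilon/10$.

For the lower bound, let $D$ be the largest even integer not exceeding $\log s$. Taking $M_0$ large makes both $M$ and $D$ large. We construct a nondecreasing function $Z:\{\pm1\}^N\to2\mathbb Z$, with $N\le s$, that has three properties:

1. $Z$ is a sum of an even number, less than $M$, of trees with at most $s$ leaves.
2. The set $A=\{Z=0\}$ is an antichain of probability $p\ge1/s$.
3. $N/D\ge M^{1/3}/2$.

**Case $M>D^{3/2}$.** Let $N$ be the largest even integer below $M$, and let $Z=x_1+\dots+x_N$. Then $A$ is the middle layer, so $p\ge1/(N+1)\ge1/s$. Property 3 follows from $D<M^{2/3}$.

**Case $M\le D^{3/2}$.** Take $B=\lceil M^{1/3}\rceil$ blocks of $D$ variables, so that $N=BD$ and property 3 holds. Let $v_j$ be the $\pm1$ indicator that block $j$ has positive sum, and let $v'_j$ be the $\pm1$ indicator that its sum is nonnegative. Set
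$$Z=\sum_{j=1}^B\big(v_j+Bv'_j-(B-1)\big).$$
Counting constants, this is a sum of $2B^2<M$ trees, each depending on at most $D$ variables.

A block contributes $2$, $0$ or $-2B$ when its sum is positive, zero or negative, respectively. Thus $Z=0$ exactly when every block is balanced, and $A$ is an antichain. Since $B\le\sqrt D+1$, we have $N\le s$ and $p\ge(D+1)^{-B}\ge2^{-D}\ge1/s$.

**The family.** For $U\subseteq[N]$ with $|U|=D$, let $f_U=\operatorname{sign}(Z+\chi_U)$. To check monotonicity, take distinct $x\le y$ in $\{\pm1\}^N$. If $Z(x)<Z(y)$, the increase is at least 2, which the parity cannot reverse. If $Z(x)=Z(y)$, this value is nonzero because $A$ is an antichain, and it determines both labels. So $f_U\in\mathcal H_{M,s}$, with the other $n-N$ variables unused.

All these functions agree outside $A$, and therefore
$$\langle f_U,f_{U'}\rangle=1-p+\mathbb E[\mathbf 1_A\chi_{U\triangle U'}].$$

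**Extracting a dissimilar subfamily.** Let $d=\big\lfloor(p\binom ND)^{1/2}\big\rfloor$. Properties 2 and 3 give
$$p\binom ND\ge\frac1s\Big(\frac{M^{1/3}}2\Big)^D\ge\frac{M^{(\log s-2)/3}}{s^2}.$$
Hence $d\ge M^{(\log s)/7}$ when $M_0$ is large enough.

By Parseval's identity, at most $d/p$ sets $R$ satisfy $|\mathbb E[\mathbf 1_A\chi_R]|>p/\sqrt d$. The empty set is one of them. Choose sets $U$ greedily, each time discarding $U\triangle R$ for all such $R$. This selects at least $p\binom ND/d\ge d$ sets. Any $d$ of the corresponding functions satisfy Definition 1 at scale $p\ge1/s$, with $c=1-p$. ∎

## C Missing proofs of Section 5

### C.1 Proof of Corollary 12

The first claim is Theorem 7 with $M=1$.

For the second, apply it with $s=2^D$ and $\epsilon=2^{-D}/16$ to obtain $h$. Every Fourier coefficient of $h$ is within $2^{-D}/8$ of the corresponding coefficient of $f$.

Given query access to a Boolean function and $\zeta>0$, the algorithm of Kushilevitz and Mansour [12] runs in time $\mathrm{poly}(n,1/\zeta)$. With high probability it returns a sparse vector that approximates every Fourier coefficient to within $\zeta$. Run it on the known function $h$ with $\zeta=2^{-D}/8$. The coefficients of a depth-$D$ tree are integer multiples of $2^{-D}$, so rounding recovers those of $f$ exactly. ∎

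### C.2 Proof of Theorem 13

Represent $f$ as in Example 2, with $M=2s-1$. Run Algorithm 2 with $S=\lceil\log(4M/\eta)\rceil+1$.

For every weighting, (4) holds for a constant or for a term. A term with at most $S-1$ variables has a tree with at most $S$ leaves. Replacing a longer term by the constant $-1$ changes its correlation with $r$ by at most
$$2\cdot2^{-(S-1)}\le\frac\eta{2M}\le\frac{m(\mathcal X)}{2M}.$$
Thus every weighting has $(S,\gamma)$-advantage. Lemma 5 allows conjunctions of any length, so the error analysis and the bound (5) from Appendix A.4 still apply.

Now $S=O(\Lambda)$, and hence $G=O(\log s+\log\Lambda)$. Apart from the factor $n$, the logarithm of (5) is
$$O\big(\Lambda+(\log s+\log\Lambda)^2\big)=O\big(\log^2s+\log(1/\epsilon)\big).$$
The simulation from random examples is the same as in Appendix A.4. ∎
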